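# Hierarchical Bayesian models beyond ℓ₁-magic: almost linear sparsity on most supports for every matrix of proportional spark

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative alternating sequential (IAS) algorithm computes the maximum *a posteriori* (MAP) estimate of a conditionally Gaussian model for any forward matrix. Its recovery guarantees, however, come from ℓ₁ minimization and need conditions such as incoherence. We show that a hierarchical prior with small blocks removes this need. Fix $F\ge1$ and $0<\varepsilon<1$, let $n$ be large, and let $\mathsf A\in\mathbb R^{m\times n}$ be any matrix in which every $\lceil n/F\rceil$ columns are linearly independent. From $\mathsf A$ alone we construct a conditionally Gaussian prior with $O(n)$ gamma distributed variances, each governing a bounded number of unknowns. Its Gibbs energy is strictly convex and is minimized by IAS. For each $k\le n^{1-\varepsilon}$ and all but a fraction $1/n$ of the supports of size $k$, every signal on the support is recovered exactly in the noiseless limit, and with error linear in the noise otherwise. In contrast, for some of these matrices every fixed weighted ℓ₁ norm fails on most supports once $k\gg\sqrt n$. The result is asymptotic: the block size grows very quickly with $1/\varepsilon$, and the stability constant depends on $\mathsf A$.

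Keywords: Bayesian hypermodel, sensitivity weighting, spark, random support, sparse recovery

## 1. Introduction

We wish to recover a sparse vector $x\in\mathbb R^n$ from data

$$b=\mathsf Ax+e,\qquad \mathsf A=[a_1,\dots,a_n]\in\mathbb R^{m\times n},$$

where $e$ is noise. In an inverse problem the matrix is dictated by the physics, and its columns may be almost parallel. Noiseless data nevertheless determine a $k$-sparse signal if $2k$ is less than the *spark* of $\mathsf A$, the smallest number of linearly dependent columns. The difficulty is to find that signal by a convex method.

Calvetti, Somersalo and Strang [3] study a prior in which the components $x_j$ are Gaussian with independent gamma distributed variances. The IAS algorithm finds the MAP estimate through least squares problems, and converges for every $\mathsf A$. An exchangeability argument leads them to variances proportional to $\|a_j\|^{-2}$, which explains sensitivity weighting in Bayesian terms. In a limit of the shape parameter, the penalty becomes a weighted ℓ₁ norm.

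The algorithm thus works for any matrix, but its output is known to be close to the signal only when ℓ₁ minimization succeeds. The last example of [3] displays the gap. Five jumps are located with a matrix of mutual coherence about $1-1.5\times10^{-5}$, for which the theory quoted there covers one. We ask whether a convex hierarchical model, with hyperparameters chosen from the matrix, can recover sparse signals under an assumption on the spark alone. In keeping with exchangeability, we regard all supports of a given size as equally likely.

We answer this question when the spark is proportional to $n$. Independent components do not suffice: section 5 gives matrices of maximal spark for which no weights work beyond sparsity of order $\sqrt n$. We therefore attach variances also to small groups of strongly dependent columns, and extend sensitivity weighting to these groups. Theorem 2.1 shows that the resulting model recovers all signals on most supports of size up to $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$ and large $n$. Nothing is assumed about coherence, conditioning, separation of the sources, signs or amplitudes. For instance, the theorem covers a Gaussian convolution kernel of any width, sampled at distinct nodes with $n/m$ bounded, since all minors of that matrix are nonzero.

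The classical results on random supports, by Tropp [16] and by Candès and Plan [4], require small coherence. Chen *et al* [6] recently reached linear sparsity for randomly subsampled unitary matrices with flat entries. For general matrices, Juditsky and Nemirovski [13] choose weights by optimizing a verifiable sufficient condition. Elvetun, Nielsen and Sudheer [8] show that weights $\|\mathsf Qa_j\|$ recover a single source, treat several sources under further conditions, and ask how $\mathsf Q$ should be designed from $\mathsf A$.

Two works are closest to ours. Diakonikolas, Park and Tzamos [7] combine a radial isotropic transformation with ℓ₁ regression to correct a constant fraction of randomly placed errors. In our terms, their null space has dimension at most about $n^{1/3}$. Chandrasekaran, Meka and Stavropoulos [5] precondition an arbitrary matrix and obtain small prediction error on random supports, from a number of rows growing like $k^4$. We know of no published guarantee of exact convex recovery at sparsity $n^{1-\varepsilon}$ for all matrices of proportional spark.

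Several ingredients are borrowed. The block covariance is Zellner's $g$-prior [17], and the limiting penalty is a latent group lasso [12]. Our change of metric is a form of Forster's transform [10] and of Brascamp–Lieb scaling [11]. Random selection is handled by symmetrization and contraction, as in [15], and the merging of clusters resembles renormalization decoders [1].

Section 2 describes the model and states the theorem. Section 3 constructs the hyperparameters, section 4 proves recovery, and section 5 gives the comparison with weighted ℓ₁ minimization.

## 2. Hierarchical Bayesian model

Let $\mathsf Q\in\mathbb R^{m\times m}$ be invertible. For $X\subset\{1,\dots,n\}$, put $V_X=\operatorname{span}\{\mathsf Qa_j:j\in X\}$, and let $\mathsf P_X$ be the orthogonal projection onto $V_X$. Unmarked norms are Euclidean or spectral.

A *block model with $s$ levels* consists of $\mathsf Q$ and of sets

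$$E_{t,j}\ni j,\qquad 1\le t\le s,\quad 1\le j\le n,$$

called blocks. Each block indexes linearly independent columns, and $E_{1,j}=\{j\}$. The letter $E$ runs over the $sn$ blocks, counted with repetition. A block of level $t$ has cost

$$c_E=c_t=(4s)^{t-1}.$$

Choose $\mathsf L_E\in\mathbb R^{n\times|E|}$, with zero rows outside $E$, so that the columns of $\mathsf{QAL}_E$ form an orthonormal basis of $V_E$. The prior is

$$x=\mathsf Lz=\sum_E\mathsf L_Ez_E,\qquad z_E\mid\theta_E\sim\mathcal N(0,\theta_E\mathsf I),$$

with independent pairs $(z_E,\theta_E)$. Given $\eta,\lambda>0$, the variance $\theta_E$ has a gamma distribution with shape $\eta+1+|E|/2$ and scale

$$\theta_E^*=\frac{2}{(\lambda c_E)^2}.$$

The scale depends on the level of a block and not on its location. On the coordinates in $E$, the conditional covariance of $\mathsf L_Ez_E$ is $\theta_E(\mathsf A_E^{\mathsf T}\mathsf Q^{\mathsf T}\mathsf Q\mathsf A_E)^{-1}$, where $\mathsf A_E$ consists of the columns indexed by $E$. For $s=1$ and $\mathsf Q=\mathsf I$ this is the sensitivity weighted model of [3].

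With a white Gaussian likelihood of variance $\sigma^2$, the Gibbs energy is

$$\mathcal E(z,\theta)=\frac{\|b-\mathsf{AL}z\|^2}{2\sigma^2}+\sum_E\left[\frac{\|z_E\|^2}{2\theta_E}+\frac{\theta_E}{\theta_E^*}-\eta\log\frac{\theta_E}{\theta_E^*}\right].\tag{1}$$

### 2.1. The IAS algorithm

As in [2, 3], we alternate between a least squares problem for $z$ and the explicit update

$$\theta_E=\theta_E^*\left(\frac\eta2+\sqrt{\frac{\eta^2}4+\frac{\|z_E\|^2}{2\theta_E^*}}\right).\tag{2}$$

The second derivative of the bracket in (1) in a direction $(\dot z,\dot\theta)$ is

$$\|\dot z-z_E\dot\theta/\theta_E\|^2/\theta_E+\eta\,\dot\theta^2/\theta_E^2 .$$

Hence $\mathcal E$ is strictly convex. Its sublevel sets are compact and both updates are continuous, so every limit point of the iteration is stationary. The iteration therefore converges to the unique minimizer $(\hat z,\hat\theta)$. We call $\hat x=\mathsf L\hat z$ the MAP estimate.

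After minimizing over $\theta_E$, the bracket tends to $\lambda c_E\|z_E\|$ as $\eta\to0$. The limiting penalty on $x$ is thus a multiple of the norm

$$R(x)=\min\Big\{\sum_Ec_E\|z_E\|:\ \mathsf Lz=x\Big\}.$$

**Theorem 2.1.** *Let $F\ge1$ and $0<\varepsilon<1$. There are $s$, $d$ and $n_0$, depending only on $F$ and $\varepsilon$, with the following property. Suppose that $n\ge n_0$ and that every $r=\lceil n/F\rceil$ columns of $\mathsf A\in\mathbb R^{m\times n}$ are linearly independent. Then there is a block model with $s$ levels, with at most $d$ indices in each block and at most $sd$ blocks containing each index, such that for every $k\le n^{1-\varepsilon}$, all but a fraction $1/n$ of the sets $S$ of size $k$ satisfy the following.*

*(i) Every $x$ supported in $S$ is the unique minimizer of $R(x')$ subject to $\mathsf Ax'=\mathsf Ax$.*

*(ii) For every such $x$, every $e\in\mathbb R^m$ and all $\sigma,\lambda,\eta>0$, the MAP estimate from $b=\mathsf Ax+e$ satisfies*

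$$\|\hat x-x\|\le K\big(\|e\|+\sigma^2\lambda+\eta/\lambda\big),$$

*where $K$ depends only on $\mathsf A$, $\mathsf Q$ and the blocks.*

*For fixed $F$ and $\varepsilon$, a randomized algorithm in exact real arithmetic finds such a model with probability at least $1-1/n$, in time polynomial in $m$, $n$ and $\log\chi$. Here $\chi=\max_j\|a_j\|/\min_{|X|=r}\sigma_{\min}(\mathsf A_X)$.*

In particular, if $\|e\|\le\sigma$, $\lambda=1/\sigma$ and $\eta\le1$, the error is at most $3K\sigma$. The conditional covariance of $x$ has a bounded number of nonzero entries in each row. For fixed $F$ and $\varepsilon$, an IAS step therefore has the same order of cost as in the diagonal model.

From now on $\mathsf A$ satisfies the hypothesis of the theorem. All set sizes and thresholds introduced below are bounded in terms of $F$ and $\varepsilon$, and $n$ is assumed large relative to them.

## 3. Hyperparameters

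### 3.1. The metric for sensitivity

We choose $\mathsf Q$ so that no fixed direction is well explained by a random set of columns. Let $h=\lfloor r/8\rfloor$, and let $T$ be a uniformly random set of $h$ indices.

**Lemma 3.1.** *There is an invertible $\mathsf Q$ such that $\mathbb E\,\mathsf P_T\preceq\frac12\mathsf I$. It can be computed within the bounds of theorem 2.1.*

*Proof.* Write $\operatorname{vol}\mathsf M=\det(\mathsf M^{\mathsf T}\mathsf M)^{1/2}$, and for $\|\mathsf Q\|\le1$ set

$$\Psi(\mathsf Q)=8\,\mathbb E\log\operatorname{vol}(\mathsf{QA}_T)-\log|\det\mathsf Q|.$$

If $T_1,\dots,T_8$ are disjoint sets of size $h$ with union $X$, then

$$\prod_i\operatorname{vol}(\mathsf{QA}_{T_i})\ge\operatorname{vol}(\mathsf{QA}_X)\ge|\det\mathsf Q|\operatorname{vol}(\mathsf A_X).$$

The first step is Fischer's inequality. The second holds because no singular value of $\mathsf Q$ exceeds one. Averaging logarithms and using $|X|\le r$ gives $\Psi(\mathsf Q)\ge\Psi(\mathsf I)-r\log\chi$.

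Start with $\mathsf Q=\mathsf I$. If a unit vector $\omega$ has $\mathbb E\|\mathsf P_T\omega\|^2\ge\frac14$, replace $\mathsf Q$ by $(\mathsf I-\frac12\omega\omega^{\mathsf T})^{1/2}\mathsf Q$. This multiplies $\operatorname{vol}(\mathsf{QA}_T)^2$ by $1-\frac12\|\mathsf P_T\omega\|^2$, so $\Psi$ decreases by at least $\frac12-\frac12\log2>\frac17$. There can be at most $7r\log\chi$ such steps.

To implement a step, estimate $\mathbb E\,\mathsf P_T$ within $\frac18$ in norm. By Hoeffding's inequality for the entries, polynomially many samples make the failure probability at step $i$ less than $1/(2ni^2)$. Stop if the estimate is $\preceq\frac38\mathsf I$. Otherwise take a direction $\omega$ violating that bound. □

Fix this $\mathsf Q$. Its main property is that it controls all families of small sets at once, including families that will be defined in terms of $\mathsf Q$.

**Lemma 3.2.** *Let $\mathcal F$ be a family of sets of size at most $u$, with repetitions allowed, in which each index occurs at most $\Delta$ times. Then*

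$$\sum_{X\in\mathcal F}\mathsf P_X\preceq\Lambda(u,\Delta)\,\mathsf I,\qquad \Lambda(u,\Delta)=2u^2\Delta\,(9F)^u.$$

*Proof.* Greedy colouring, followed by sorting by size, splits $\mathcal F$ into at most $u^2\Delta$ families of disjoint nonempty sets of equal size. Consider one of them. Let $\gamma\ge1$ be the largest eigenvalue of $\sum\mathsf P_X$, with unit eigenvector $\omega$.

Each member lies in $T$ with the same probability $q\ge((h-u)/n)^u\ge(9F)^{-u}$. Two distinct members both lie in $T$ with probability $q_2\le q^2$. The vector

$$v=\frac1{q\gamma}\sum_{X\subset T}\mathsf P_X\omega\in V_T$$

has mean $\omega$, and

$$\mathbb E\|v\|^2=\frac{q\gamma+q_2(\gamma^2-\gamma)}{q^2\gamma^2}\le1+\frac1{q\gamma}.$$

Therefore $\frac12\le\mathbb E\|\omega-\mathsf P_T\omega\|^2\le\mathbb E\|\omega-v\|^2\le1/(q\gamma)$, and $\gamma\le2(9F)^u$. □

### 3.2. Neighbourhoods of a column

Pairwise angles do not detect all near dependencies among columns, so we use the correlation between spans,

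$$\rho(X,Y)=\|\mathsf P_X\mathsf P_Y\|.$$

It increases with $X$ and $Y$, and equals one when they intersect.

**Definition 3.3.** A nonempty set $X$ is *$u$-linked* if $|X|\le u$ and $\rho(X_1,X_2)\ge1/u$ for every partition of $X$ into two nonempty parts. The neighbourhood $N_u(j)$ is the union of all $u$-linked sets containing $j$.

Singletons are $1$-linked, and a $u$-linked set is $u'$-linked for all $u'\ge u$. We will use the following gluing rule:

$$X,Y\text{ are }u\text{-linked and }\rho(X,Y)\ge1/u\quad\Longrightarrow\quad X\cup Y\text{ is }2u\text{-linked}.\tag{3}$$

Indeed, a partition of $X\cup Y$ either splits one of the two sets or separates them.

**Lemma 3.4.** *There is an increasing integer function $d(u)\ge u$, depending only on $F$, such that $N_u(j)$ is $d(u)$-linked. Each index lies in at most $d(u)$ of the sets $N_u(1),\dots,N_u(n)$.*

*Proof.* Let $M=\lceil u^3\Lambda(u,1)\rceil$. The sunflower lemma [9] says that, among more than $u!M^u$ distinct sets of a common size at most $u$, there are $M+1$ whose pairwise intersections all equal one set $X_0$.

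Suppose that these are $u$-linked sets containing $j$. Write them as $X_0\cup Y_i$, with the $Y_i$ nonempty and disjoint from each other and from $X_0$. Since $j\in X_0$, we have $\rho(X_0,Y_i)\ge1/u$. Lemma 3.2 gives

$$\frac{M+1}{u^2}\le\sum_i\operatorname{trace}(\mathsf P_{X_0}\mathsf P_{Y_i})\le u\,\Lambda(u,1),$$

a contradiction. Hence $|N_u(j)|\le d(u):=u^2\,u!\,M^u$.

Every partition of $N_u(j)$ splits a $u$-linked set containing $j$, so $N_u(j)$ is $d(u)$-linked. The last assertion follows because $i\in N_u(j)$ if and only if $j\in N_u(i)$. □

### 3.3. Choice of the blocks

Set $s=\lceil3/\varepsilon\rceil$, $\kappa=1/(16sc_s)$ and $g_1=1$. For $t=1,\dots,s$, define in turn

$$\begin{aligned}
u_t&=\big\lceil g_tc_t^2\,[\,1+\Lambda(g_t,(t-1)g_t)\,]\big\rceil, & E_{t,j}&=N_{u_t}(j),\\
w_t&=2\max\{d(u_t),\,4sc_t\}, & W_{t,j}&=N_{w_t}(j),\\
d_t&=d(w_t),\qquad \tau_t=\frac{\kappa}{12s^2d_t}, & g_{t+1}&=2/\tau_t .
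\end{aligned}\tag{4}$$

Since $u_1=1$, the blocks of level one are singletons. The size and overlap bounds in theorem 2.1 hold with $d=d_s$. The blocks can be found in polynomial time by testing all sets of size at most $u_s$.

The larger sets $W_{t,j}\supset E_{t,j}$ are used only in the proof. The thresholds $\tau_t$ decrease, and blocks of level less than $t$ are $g_t$-linked. By (3),

$$E\text{ has level}\le t\text{ and }E\not\subset W_{t,j}\quad\Longrightarrow\quad\rho(E,E_{t,j})<\frac1{4sc_t}.\tag{5}$$

## 4. Sparse recovery

Call $y\in\mathbb R^m$ *admissible* if $\|\mathsf P_Ey\|\le c_E$ for all blocks. An admissible $y$ satisfies $\langle y,\mathsf{QA}x\rangle\le R(x)$ for all $x$, and equality certifies that $x$ minimizes $R$ given $\mathsf Ax$. We first construct certificates for small clusters of sources, and then combine them.

### 4.1. A single cluster

**Lemma 4.1.** *Let $t\le s$, let $H$ be a $g_t$-linked set containing $j$, and let $x$ be supported in $H$. There is an admissible $v\in V_{E_{t,j}}$ with $\|v\|\le c_t$ and $\langle v,\mathsf{QA}x\rangle=R(x)$.*

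*Proof.* Put $f=\mathsf{QA}x$. For $\mu>0$, let $v$ maximize $\langle v,f\rangle-\frac\mu2\|v\|^2$ subject to $\|v\|\le c_t$ and to $\|\mathsf P_Ev\|\le c_E$ for blocks of level less than $t$. This $v$ is admissible. The origin is strictly feasible, so there are multipliers $\nu,\nu_E\ge0$, vanishing on slack constraints, with

$$f=(\mu+\nu)v+\sum_Ef_E,\qquad f_E=\nu_E\mathsf P_Ev.\tag{6}$$

Call $E$ active if $\nu_E>0$. An active block has $\|\mathsf P_Ev\|=c_E\ge1$ and $\langle v,f_E\rangle=c_E\|f_E\|>0$. By lemma 3.2 there are at most $c_t^2\Lambda(g_t,(t-1)g_t)$ active blocks. Their union with $H$, denoted by $U$, thus has at most $u_t$ elements, and $v\in V_U$ by (6).

We claim that $U$ is $u_t$-linked. Otherwise it has a partition $U_1,U_2$ with correlation $\rho<1/u_t$. This partition splits neither $H$ nor an active block, since these are $g_t$-linked. Assume $H\subset U_1$, and set

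$$f_1=f-\sum_{E\subset U_1}f_E\in V_{U_1},\qquad f_2=\sum_{E\subset U_2}f_E\in V_{U_2}.$$

The set $U_2$ contains an active block, so $\langle v,f_2\rangle$ is positive and at least $\|f_2\|$. In particular $f_2\ne0$. Since $(\mu+\nu)v=f_1-f_2$, we have $\|f_1\|\le(\mu+\nu)c_t+\|f_2\|$ and

$$(\mu+\nu)\|f_2\|\le\langle f_1-f_2,f_2\rangle\le\rho\|f_1\|\|f_2\|-\|f_2\|^2\le\rho\,(\mu+\nu)c_t\|f_2\|.$$

Thus $\rho\ge1/c_t\ge1/u_t$, a contradiction.

It follows that $U\subset E_{t,j}$. The columns in $E_{t,j}$ are independent, so (6) lifts to a decomposition of $x$ over the active blocks and $E_{t,j}$. Using $\nu\|v\|^2=\nu c_t\|v\|$, we obtain

$$R(x)\le c_t(\mu+\nu)\|v\|+\sum_Ec_E\|f_E\|\le\langle v,f\rangle+\mu c_t^2 .$$

Any limit point of $v$ as $\mu\to0$ has the required properties. □

### 4.2. Random supports

Many weak correlations could add up when the signs of the signal are unfavourable. The next lemma shows that on a random support they can be cancelled. Write $[a]_\tau=a$ if $|a|>\tau$, and $[a]_\tau=0$ otherwise.

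**Lemma 4.2.** *Let $\sum_{j=1}^n\psi_j\psi_j^{\mathsf T}\preceq\Lambda\mathsf I$, let $\Phi$ be a finite set of unit vectors, and let $\tau>0$. Let $S$ contain each index independently with probability $p\in(0,1)$. With probability at least $1-2|\Phi|\exp(\Lambda/\tau^2)\,p^s$, for every $\alpha\in[-1,1]^S$ there is $y\in\mathbb R^m$ such that*

$$\Big|\langle y,\varphi\rangle-\sum_{j\in S}\alpha_j[\langle\psi_j,\varphi\rangle]_\tau\Big|\le4s\tau+\frac{p\Lambda}\tau\qquad\text{for all }\varphi\in\Phi.\tag{7}$$

*Proof.* Let $\delta_j$ be the indicator of $j\in S$, and define

$$\mathcal Z=\Big\{\zeta\in\mathbb R^\Phi:\ \|\zeta\|_1\le1,\ \sum_\varphi\zeta_\varphi\varphi=0\Big\},\qquad \ell_j(\zeta)=\sum_\varphi\zeta_\varphi[\langle\psi_j,\varphi\rangle]_\tau .$$

By duality between $\ell_\infty$ and $\ell_1$, the least possible maximum error in (7) is $\max_{\mathcal Z}\sum_{j\in S}\alpha_j\ell_j$. This is at most $Z=\max_{\mathcal Z}\sum_j\delta_j|\ell_j|$.

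Since $|[a]_\tau|\le a^2/\tau$, we have $\sum_j|\ell_j|\le\Lambda/\tau$ on $\mathcal Z$. The constraint defining $\mathcal Z$ also gives a second expression,

$$\ell_j(\zeta)=\sum_\varphi\zeta_\varphi r_{j\varphi},\qquad r_{j\varphi}=[\langle\psi_j,\varphi\rangle]_\tau-\langle\psi_j,\varphi\rangle,$$

where $|r_{j\varphi}|\le\tau$ and $\sum_jr_{j\varphi}^2\le\Lambda$.

Let $\xi_j$ be independent random signs. The contraction principle [14, theorem 4.12] gives

$$\mathbb E\,G\Big(\tfrac12\sup_a\Big|\sum_j\xi_j|a_j|\Big|\Big)\le\mathbb E\,G\Big(\sup_a\Big|\sum_j\xi_ja_j\Big|\Big)$$

for convex increasing $G\ge0$, with $a$ ranging over any bounded subset of $\mathbb R^n$. Set $\mu=\log(1/p)/(4\tau)$. Symmetrization, then contraction conditionally on $S$, yields

$$\begin{aligned}
\mathbb E\exp\big(\mu(Z-p\Lambda/\tau)\big)
&\le\mathbb E\exp\Big(2\mu\max_{\mathcal Z}\Big|\sum_j\xi_j\delta_j|\ell_j|\Big|\Big)\\
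&\le\mathbb E\exp\Big(4\mu\max_\varphi\Big|\sum_j\xi_j\delta_jr_{j\varphi}\Big|\Big)\\
&\le2\sum_\varphi\prod_j\Big(1+p\big(\cosh(4\mu r_{j\varphi})-1\big)\Big).
\end{aligned}$$

For $|a|\le\tau$ we have $\cosh(4\mu a)-1\le(a/\tau)^2\exp(4\mu\tau)=a^2/(p\tau^2)$. The last line is therefore at most $2|\Phi|\exp(\Lambda/\tau^2)$. Markov's inequality finishes the proof. □

For each set $X$ among the $E_{t,j}$ and $W_{t,j}$, choose a $\frac12$-net of the unit sphere of $V_X$ with at most $5^{|X|}$ points. Then $\|\mathsf P_Xy\|$ is at most twice the maximum of $|\langle y,\varphi\rangle|$ over this net. Let $\Phi$ be the union of the nets, so that $|\Phi|=O(n)$.

Let $\psi^{t,1}_j,\dots,\psi^{t,d_t}_j$ be an orthonormal basis of $V_{W_{t,j}}$, padded with zero vectors. Call a set $S$ *good* if:

- **(G1)** each $N_{g_{s+1}}(j)$ contains at most $s$ points of $S$;
- **(G2)** for all $t\le s$ and $l\le d_t$, the conclusion of lemma 4.2 holds for $(\psi_j^{t,l})_j$ and $\tau=\tau_t$, with right-hand side $5s\tau_t$ in (7).

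**Lemma 4.3.** *If $k\le n^{1-\varepsilon}$, all but a fraction $1/n$ of the sets of size $k$ are good.*

*Proof.* Select indices independently with $p=2n^{-\varepsilon}$, so that $p^s=O(n^{-3})$. Condition (G1) fails with probability at most $n\,(p\,d(g_{s+1}))^{s+1}=O(n^{-2})$. By lemmas 3.2 and 3.4, lemma 4.2 applies to each of the boundedly many families in (G2), with $\Lambda=\Lambda(d_t,d_t)$. Since $p\to0$, condition (G2) also fails with probability $O(n^{-2})$.

Subsets of good sets are good. With probability at least $\frac12$ the selected set has at least $k$ elements, and a uniform $k$-subset of it is then a uniform $k$-set. The fraction of $k$-sets that are not good is therefore $O(n^{-2})$. □

### 4.3. Combining the clusters

**Lemma 4.4.** *A good set $S$ has a partition into clusters $C$, each with a level $t\le s$ and a centre $j\in C$, such that, with $W_C=W_{t,j}$:*

*(a) each cluster lies in a $g_t$-linked set, and hence in $W_C$;*

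*(b) distinct clusters $C,C'$ of levels $t\ge t'$ satisfy $\rho(W_C,W_{C'})\le\tau_t$.*

*Proof.* Start with singletons of level one. We maintain (a) and $|C|\ge t$. If two clusters violate (b), then $W_C\cup W_{C'}$ is $g_{t+1}$-linked by (3). Replace them by $C\cup C'$, with level $t+1$ and the centre $j$ of $C$. Level $s+1$ cannot occur, because it would put $s+1$ points of $S$ in $N_{g_{s+1}}(j)$. The number of clusters decreases at each step, so the process ends. □

**Lemma 4.5.** *Let $S$ be good and put $\Omega=\bigcup_CW_C$. For every $x$ supported in $S$ there is an admissible $y$ such that*

$$\langle y,\mathsf{QA}x\rangle=R(x),\qquad\|\mathsf P_Ey\|\le c_E/2\quad\text{whenever }E\not\subset\Omega.$$

*Proof.* Say that a cluster $C$ of level $t$ is *near* a set $X$ if $\rho(W_C,X)>\tau_t$. By (b), the only cluster near $W_C$ is $C$. If $C$ is near a block $E$, then $W_C\cup E$ is $g_{s+1}$-linked, so $C\subset N_{g_{s+1}}(i)$ for each $i\in E$. By (G1), at most $s$ clusters are near any block.

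*Approximate interpolation.* Let $v_C\in V_{W_C}$ be arbitrary vectors of norm at most $\beta$. We claim that there is $y$ with

$$\Big\|\mathsf P_X\Big(y-\sum_{C\text{ near }X}v_C\Big)\Big\|\le\kappa\beta\tag{8}$$

whenever $X$ is a block or one of the sets $W_C$.

Expand $v_C$ in the basis $\psi_j^{t,l}$ belonging to its level and centre. The centres are distinct points of $S$. For each pair $(t,l)$ apply (G2) to the corresponding coefficients divided by $\beta$, and let $y$ be $\beta$ times the sum of the resulting vectors.

Take $\varphi$ in the net of $V_X$. Clusters not near $X$ contribute zero to the thresholded sums in (7). A near cluster of level $t$ contributes $\langle v_C,\varphi\rangle$, up to an error $\beta d_t\tau_t$. As $d_t\tau_t=\kappa/(12s^2)$ at every level, the total error is at most

$$\beta\,(5s^2+s)\,\frac{\kappa}{12s^2}\le\frac{\kappa\beta}2 .$$

This proves (8). By projecting, we may take $y$ in the range of $\mathsf{QA}$.

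*Exact interpolation.* Now let $v_C$ be the certificate of lemma 4.1 for the restriction $x_C$ of $x$ to $C$. Put $v_C^0=v_C$. Given $(v_C^i)$, choose $y^i$ by (8) and set

$$v_C^{i+1}=v_C^i-\mathsf P_{W_C}y^i.$$

By induction, $\|v_C^i\|\le\kappa^ic_s$ and $\|\mathsf P_Ey^i\|\le(s+\kappa)\kappa^ic_s$ for every block. Hence $y=\sum_{i\ge0}y^i$ converges, and $\mathsf P_{W_C}y=v_C$. Using (8) for $y^0$ and the last bound for the other terms gives

$$\|\mathsf P_Ey\|\le\sum_{C\text{ near }E}\|\mathsf P_Ev_C\|+\frac{(s+1)\kappa c_s}{1-\kappa}\le\sum_{C\text{ near }E}\|\mathsf P_Ev_C\|+\frac14.\tag{9}$$

*Admissibility.* If $E\subset W_C$ for some $C$, then $\|\mathsf P_Ey\|=\|\mathsf P_Ev_C\|\le c_E$. Otherwise consider any cluster $C$, of level $t$. If $E$ has level greater than $t$, then $\|\mathsf P_Ev_C\|\le c_t\le c_E/(4s)$. If its level is at most $t$, then (5) and $v_C\in V_{E_{t,j}}$ give $\|\mathsf P_Ev_C\|\le1/(4s)$. Thus (9) yields $\|\mathsf P_Ey\|\le c_E/4+1/4\le c_E/2$.

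Finally, since $C\subset W_C$,

$$\langle y,\mathsf{QA}x\rangle=\sum_C\langle v_C,\mathsf{QA}x_C\rangle=\sum_CR(x_C)\ge R(x).$$

Admissibility gives the reverse inequality. □

### 4.4. Proof of theorem 2.1

Section 3 constructed the model in the stated time. By lemma 4.3 it suffices to treat a good set $S$ of size $k\le n^{1-\varepsilon}$. Then $|\Omega|\le kd_s\le r$ for large $n$, so the columns indexed by $\Omega$ are independent. Let $x$ be supported in $S$, and take $y$ from lemma 4.5. For every $z$,

$$\sum_Ec_E\|z_E\|\ge R(x)+\langle y,\mathsf{QA}(\mathsf Lz-x)\rangle+\frac12\sum_{E\not\subset\Omega}\|z_E\|.\tag{10}$$

Suppose that $\mathsf Ax'=\mathsf Ax$ and $R(x')\le R(x)$. Applying (10) to an optimal decomposition of $x'$ shows that $x'$ is supported in $\Omega$. Therefore $x'=x$, which proves (i).

For (ii), let $K$ denote constants depending only on $\mathsf A$, $\mathsf Q$ and the blocks. For admissible $y'$ and $g$ in the range of $\mathsf A$,

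$$|\langle y',\mathsf Qg\rangle|\le R(\mathsf A^\dagger g)\le K\|g\|.\tag{11}$$

Set $\hat y=\mathsf Q^{-\mathsf T}(b-\mathsf A\hat x)/(\sigma^2\lambda)$. Stationarity of (1) in $z_E$ reads

$$(\mathsf{QAL}_E)^{\mathsf T}\hat y=c_Eq_E,\qquad q_E=\frac{\hat z_E}{\lambda c_E\hat\theta_E}.$$

With $\vartheta=\hat\theta_E/\theta_E^*$, formula (2) gives $\|q_E\|^2=1-\eta/\vartheta<1$ and $\lambda c_E\|\hat z_E\|=2\vartheta\|q_E\|$. Hence $\hat y$ is admissible, and

$$\lambda c_E\|\hat z_E\|\,(1-\|q_E\|)=\frac{2\eta\|q_E\|}{1+\|q_E\|}\le\eta.$$

Put $g=\mathsf A(\hat x-x)$. Summing over the blocks and using (11),

$$\sum_Ec_E\|\hat z_E\|\le\langle\hat y,\mathsf{QA}\hat x\rangle+\frac{sn\eta}\lambda\le R(x)+K\|g\|+\frac{sn\eta}\lambda .$$

Comparison with (10) gives

$$\sum_{E\not\subset\Omega}\|\hat z_E\|\le K(\|g\|+\eta/\lambda).$$

The same bound holds for the norm of $x''=\sum_{E\not\subset\Omega}\mathsf L_E\hat z_E$. The vector $\hat x-x-x''$ is supported in $\Omega$, so its norm is at most $K\|g-\mathsf Ax''\|$. Therefore $\|\hat x-x\|\le K(\|g\|+\eta/\lambda)$.

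It remains to bound $g$. By (11),

$$\langle e-g,g\rangle=\sigma^2\lambda\langle\hat y,\mathsf Qg\rangle\ge-K\sigma^2\lambda\|g\|,$$

so $\|g\|\le\|e\|+K\sigma^2\lambda$. This proves (ii). □

## 5. An example

With independent components and arbitrary scale parameters $\theta_j^*$, the limiting penalty of [3] is $\sum_j\omega_j|x_j|$, where $\omega_j=\sqrt{2/\theta_j^*}$. No such penalty can replace $R$ in theorem 2.1 when $\varepsilon<\frac12$ and $F\ge3$.

**Proposition 5.1.** *For every even $m$ there is $\mathsf A\in\mathbb R^{m\times3m}$, with every $m$ columns independent, that has the following property. For any positive weights and any $k\ge2$, the fraction of $k$-sets on which weighted ℓ₁ minimization recovers every signal is at most $18m/(k(k-1))$.*

*Proof.* Choose vectors $p_1,q_1,\dots,p_m,q_m$ such that any $m$ of them form a basis of $\mathbb R^m$. Let the columns of $\mathsf A$ be the $m$ triples

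$$p_i,\qquad q_i,\qquad-p_i-q_i+f_i.$$

Take the $f_i$ generic, so that every $m$ columns are independent. Take them also so small that their coefficients in each of these bases have ℓ₁ norm less than one.

Given weights, order the triples by their largest weight. The vectors $p_i,q_i$ of the first $m/2$ triples form a basis. Consider any later triple, and label its columns $a_1,a_2,a_3$ so that $\omega_1\ge\omega_2\ge\omega_3$. Then $a_1+a_2=-a_3+f_i$. Expanding $f_i$ in the basis represents $a_1+a_2$ at a cost less than $\omega_3+\omega_1\le\omega_1+\omega_2$. The signal equal to one on these two indices is therefore not recovered.

We have found $m/2$ disjoint pairs that a successful support must avoid. Let $Y$ count the pairs contained in a uniform $k$-set. Their indicators are negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. Also $\mathbb EY\ge k(k-1)/(18m)$. Chebyshev's inequality gives $\mathbb P\{Y=0\}\le1/\mathbb EY$. □

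These matrices satisfy the hypothesis of theorem 2.1 with $F=3$. At sparsity $\lfloor n^{0.99}\rfloor$, for example, the block model succeeds on a fraction of supports tending to one, while the best weighted ℓ₁ norm succeeds on a fraction tending to zero.

## 6. Conclusions

For large matrices whose spark is proportional to the number of columns, a convex hierarchical model recovers every signal on most supports of size $n^{1-\varepsilon}$. It keeps the gamma hyperprior, the unique MAP estimate and the least squares iteration of [3]. On some of these matrices it handles nearly the square of the sparsity that any fixed weighted ℓ₁ norm can reach.

The theorem is not yet a practical prescription. The recursion (4) bounds the block size and $n_0$ by a tower of exponentials of height $O(1/\varepsilon)$. The constant $K$ may be very large, as it must be for any method when sparse sets of columns are nearly dependent. We have not proved recovery at sparsity proportional to $n$, nor treated the case in which $n$ grows like a higher power of the spark. These extensions, and a choice of blocks with moderate constants, remain open.
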